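# A Fisher–KPP Limit for Policy Evaluation under Persistent Confounding

Claude

*Autonomous unpublished manuscript*

## Abstract

We study off-policy evaluation over $H$ decisions when an unobserved confounder with arbitrary memory may change the odds of every logged action by a factor $\Gamma$. Existing sensitivity analyses remove the memory, confine the confounding to one step, or describe the sharp bound by a program of size exponential in $H$. We show that the sharp bound behaves like the front of a reaction–diffusion equation. When $H(\Gamma-1)$ converges, we prove a central limit theorem: the identified interval has asymptotic half-width $\sigma\sqrt H\,\Phi(K)$, where $\sigma$ and $K$ are identified scalars and $\Phi$ is a universal function defined by a Fisher–KPP equation. This holds for randomized, history-dependent policies and non-Markov data. When $\Gamma$ is fixed, we determine the sharp bound on the total reward up to an additive constant, for deterministic policies and Markov observed laws. It carries Bramson's logarithmic correction.

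## 1 Introduction

Offline reinforcement learning evaluates a new decision rule from trajectories recorded under an old one. Standard estimators require that the record contain everything that influenced both the logged actions and their consequences. This often fails, and the missing information tends to persist. For example, a physician may notice that a patient is frail and never write it down. That impression then affects every later prescription, while the frailty affects every later outcome.

Sensitivity analysis limits the influence of such variables and reports all policy values that remain compatible with the data. We work with the marginal sensitivity model of Tan (2006), imposed at every decision. For a single decision, its sharp bounds follow from conditional moment constraints on the inverse probability weights (Dorn and Guo, 2023; Ishikawa et al., 2023).

### 1.1 Motivation

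How these bounds compose over many decisions is much less understood. Trajectory weights can be as large as $\Gamma^H$, which led Namkoong et al. (2020) to confine confounding to one decision. Bruns-Smith (2021) found existing techniques extremely conservative for persistent confounders and called for new algorithms or models. A recent survey still describes such bounds as uninformative beyond a few periods (Rawat, 2026).

Tan (2023) gave an exact convex representation for static binary treatment strategies. Its variables are functions of the whole history, and it does not reveal how large the bound is, or which features of the data determine it, as the horizon grows. We address these two questions.

### 1.2 Contributions

Our first result is a central limit theorem for sensitivity analysis (Theorem 2). If $H(\Gamma-1)\to\lambda$, the endpoints of the identified interval are
$$V^0\pm\sigma\sqrt H\,\Phi(k\lambda)+o(\sqrt H).$$
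Here $V^0$ is the value computed under unconfoundedness, $\sigma^2$ is the variance per step contributed by the transitions, and $k$ measures the disagreement between the target and observed policies. The number $\Phi(K)$ is the mean of the law whose survival function solves
$$\partial_tu=\tfrac12\partial_x^2u+K\min(u,1-u)$$
at time one, started from a step. Every other feature of the process disappears in the limit. We prove sharpness by constructing hidden models that reproduce the observed law exactly, with propensities that sum to one over all actions.

Our second result treats fixed $\Gamma$ (Theorem 4). For a deterministic stationary policy and a Markov observed law, the sharp upper bound on the total reward is
$$Hv-\frac{3}{2\theta}\log H+O(1),$$
with explicit $v$ and $\theta$, provided $v$ is below the largest possible average reward. The error stays bounded as the horizon grows.

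### 1.3 Related works

Kallus and Zhou (2020), Bruns-Smith (2021) and Bruns-Smith and Zhou (2023) study memoryless confounders. Kausik et al. (2024) show that methods for that case can incur error $\Omega(H)$ when confounders have memory. Alvarez and Ferrando (2026) obtain sharp bounds by restricting the duration of confounding instead of its strength.

The closest work is Tan (2023). Our Lemma 1 is a distribution-function form of the threshold solution in that paper. Its one-step argument uses the conditional moment constraints and two-valued extremal weights of Dorn and Guo (2023) and Ishikawa et al. (2023). To our knowledge, the two limit theorems are new.

The equation above goes back to Fisher (1937) and Kolmogorov et al. (1937). The formula for $v$ is the speed of a multitype branching random walk (Biggins, 1976). Logarithmic corrections were established by Bramson (1983) for the equation and by Addario-Berry and Reed (2009) for branching random walks. Our proof of Theorem 4 adapts the barrier method of Hamel et al. (2013) and Nolen et al. (2017) to a discrete Markov recursion. Theorem 2 plays a role like that of the central limit theorem for privacy composition (Dong et al., 2022), but its limit equation is nonlinear.

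### 1.4 Organization of the paper

Section 2 defines the model and the limiting bound. Section 3 presents the results, and Section 4 concludes. The longer proofs are in Appendix B.

## 2 Problem Settings and Proposed Method

We first define the identified interval and then the quantities that govern its limit. Appendix A lists the main notation.

### 2.1 Confounded sequential decision processes

Observations $s_t$ and actions $a_t$ take finitely many values, and there are at least two actions. The history is $h_t=(s_0,a_0,\dots,s_t)$, with $s_0$ fixed. The return $Y$ is a function of $h_H$.

A *model* consists of a hidden random variable $U$, a rule giving $s_{t+1}$ as a function of $(h_t,a_t,U)$, and logging probabilities $q(a|h,U)$. Logged actions are drawn from $q(\cdot|h_t,U)$. Under the target policy they are drawn from $\pi(\cdot|h_t)$, and we write $\mathbb P^\pi$ for the resulting law.

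This covers every partially observed Markov decision process: let $U$ collect all the noise driving its hidden states and observations. In the same way, we may describe a model by hidden variables that are updated over time with fresh randomness.

The logged data identify the kernels $p(a|h)$ and $P(s'|h,a)$, which we treat as known. We consider only histories of positive probability and assume $p(a|h)>0$. The *nominal law* $\mathbb P^0$ draws actions from $\pi$ and observations from $P$. The nominal value is $V^0=\mathbb E^0Y$.

### 2.2 Uncertainty set and conditional moment constraints

Fix $\Gamma=1+\varepsilon>1$. A model is *admissible* if it reproduces $(p,P)$ under logging and
$$\Gamma^{-1}\le\frac{q(a|h,U)\,(1-p(a|h))}{(1-q(a|h,U))\,p(a|h)}\le\Gamma\qquad\text{for all }a,h,U.\tag{1}$$
The sharp bounds $V^+$ and $V^-$ are the supremum and infimum of $\mathbb E^\pi Y$ over admissible models. Mixtures of admissible models are admissible, so every value strictly between them is attained.

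Solving (1) for $q$ gives $\Gamma^{-1}\le q/p\le\Gamma$ and
$$|q-p|\le\tfrac{\varepsilon}{\Gamma}\,p(1-p)\ \Longrightarrow\ (1)\ \Longrightarrow\ |q-p|\le\varepsilon\,p(1-p).\tag{2}$$

Let $\nu_h$ and $\nu_{ha}$ be the laws of $U$ given $h$ and given $(h,a)$ under logging. Bayes' rule gives
$$d\nu_{ha}=\frac{q(a|h,U)}{p(a|h)}\,d\nu_h,\qquad \nu_{ha}=\sum_{s'}P(s'|h,a)\,\nu_{has'}.\tag{3}$$
Every history and action therefore carries the conditional moment constraints
$$\int\frac qp\,d\nu_h=1,\qquad\int\frac pq\,d\nu_{ha}=1.\tag{4}$$

Put $\Lambda_t=\prod_{j<t}q(a_j|h_j,U)/p(a_j|h_j)\in[\Gamma^{-H},\Gamma^H]$. Multiplying the target law of $(h_t,U)$ by $\Lambda_t$ gives the logging law multiplied by $\prod_{j<t}\pi(a_j|h_j)/p(a_j|h_j)$. Hence, for bounded $\varphi$,
$$\mathbb E^\pi[\Lambda_t\,\varphi(h_t,U)]=\mathbb E^0\int\varphi(h_t,U)\,d\nu_{h_t}.\tag{5}$$

### 2.3 The limiting bound

Let $J(h)$ and $J(h,a)$ be the expected returns from continuing with the kernels $(\pi,P)$. Define
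$$\xi_t=J(h_{t+1})-J(h_t,a_t),\qquad M_t=\sum_{j<t}\xi_j,\qquad\sigma_t^2=\mathbb E^0[\xi_t^2|h_t].$$
The remaining increments $J(h_t,a_t)-J(h_t)$ have mean zero under $\mathbb P^\pi$ in every model. Thus
$$\mathbb E^\pi Y-V^0=\mathbb E^\pi M_H.\tag{6}$$
For deterministic $\pi$, we even have $Y-V^0=M_H$.

The *confounding rate* at $h$ is
$$k(h)=\max\Big\{\sum_a\frac{\pi(a|h)}{p(a|h)}\Delta_a:\ \sum_a\Delta_a=0,\ \ |\Delta_a|\le p(a|h)(1-p(a|h))\Big\}.\tag{7}$$
By linear programming duality,
$$k(h)=\min_{\mu\in\mathbb R}\sum_a(1-p(a|h))\,|\pi(a|h)-\mu\,p(a|h)|\in[0,1].$$
With two actions, $k(h)=|\pi(1|h)-p(1|h)|$.

Finally, let $f(y)=\min(y,1-y)$ and $u_0(x)=\mathbf 1\{x<0\}$. Let $S_t$ denote convolution with $N(0,t)$. For $K\ge0$, let $u$ be the unique bounded solution of
$$u(t)=S_tu_0+K\int_0^tS_{t-\tau}f(u(\tau))\,d\tau.\tag{8}$$
This is the integral form of the equation in Section 1.2. By the standard comparison principle, $u(t,\cdot)$ is nonincreasing and
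$$S_tu_0\le u(t)\le\min(1,e^{Kt}S_tu_0).$$
Hence $\|f(u(t))\|_{L^1}$ is bounded for $t\le1$, and $u(1,\cdot)$ is a continuous survival function. Its mean is
$$\Phi(K)=\int\big(u(1,x)-u_0(x)\big)\,dx=K\int_0^1\|f(u(t))\|_{L^1}\,dt.\tag{9}$$

## 3 Theoretical Analysis

We first characterize the finite-horizon solution for deterministic policies. We then treat weak confounding for general policies, and finally fixed $\Gamma$. Results for $V^-$ follow by replacing $Y$ with $-Y$.

Both of our constructions use a hidden *rank*. Suppose that under logging, $R$ is uniform on $[0,1]$ given $h$. Let the logging probabilities $q(a|h,R)$ average to $p(a|h)$. Then the logged action has law $p(\cdot|h)$, and the probability integral transform shows that
$$R^+=\int_0^R\frac{q(a|h,y)}{p(a|h)}\,dy\quad\text{is uniform given }(h,a).\tag{10}$$
Under the target policy, the same update can make the rank drift upward.

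### 3.1 Characterization of the solution

Let $\pi$ be deterministic. At history $h$, write $a=\pi(h)$, $p=p(a|h)$, and
$$\alpha_h=p+\frac{1-p}{\Gamma},\qquad\beta_h=p+\Gamma(1-p),\qquad g_h(y)=\min\{\beta_hy,\ 1-\alpha_h(1-y)\}.$$
Starting from $\bar F(h_H,x)=\mathbf 1\{Y>x\}$, define
$$\bar F(h,x)=g_h\Big(\sum_{s'}P(s'|h,a)\,\bar F(has',x)\Big).\tag{11}$$

**Lemma 1 (Sharp tail bound).** *Every admissible model satisfies $\mathbb P^\pi(Y>x)\le\bar F(h_0,x)$. A single admissible model attains equality for all $x$.*

*Proof.* Let $I(U)$ indicate that following $\pi$ from $h$ gives $Y>x$. The weight $p/q$ lies in $[\alpha_h,\beta_h]$ and has mean one under $\nu_{ha}$. Bounding it above on $\{I=1\}$ and below on $\{I=0\}$ gives $\int I\,d\nu_h\le g_h(\int I\,d\nu_{ha})$. Backward induction with (3) proves the inequality.

For attainment, start with a uniform rank $R$. Put $q(a|h,R)=p/\beta_h$ if $1-R<\beta_h(1-\alpha_h)/(\beta_h-\alpha_h)$, and $q(a|h,R)=p/\alpha_h$ otherwise. Divide the remaining probability among the other actions in proportion to $p(\cdot|h)$. These probabilities average to $p(\cdot|h)$. They satisfy (1), since they arise from multiplying one coordinate of $p(\cdot|h)$ by $\Gamma^{\pm1}$ and normalizing. If an action other than $a$ is taken, use the unconfounded kernels $(p,P)$ from then on.

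If $a$ is taken, (10) gives $1-R=g_h(1-R^+)$. Let $Q_h$ be the quantile function for $\bar F(h,\cdot)$, and $Q_{ha}$ the one for the sum in (11). Then $Q_h(R)=Q_{ha}(R^+)$. Draw the next observation and rank $(s',R')$ from $P(\cdot|h,a)\otimes\mathrm{Unif}[0,1]$, conditioned on $Q_{has'}(R')=Q_{ha}(R^+)$.

Under logging, $R^+$ is uniform, so $(s',R')$ has exactly this product law. The model is therefore admissible. Under $\pi$, the value $Q_h(R)$ never changes, so $Y=Q_{h_0}(R)$ for the initial uniform rank. ∎

### 3.2 Central limit theorem

In this subsection, the alphabets, the kernels, $\pi$, $Y$ and $\Gamma$ may all depend on $H$.

**Condition 1.** *There are constants $B$, $\sigma>0$ and $k\ge0$ such that $|\xi_t|\le B$ and, for each $\tau\in[0,1]$,*
$$\frac1H\sum_{t<\tau H}\sigma_t^2\to\tau\sigma^2,\qquad\frac1H\sum_{t<\tau H}k(h_t)\to\tau k\qquad\text{in }\mathbb P^0\text{-probability}.$$

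This condition concerns only the nominal law. It does not limit the memory of the confounder.

**Theorem 2 (Fisher–KPP limit).** *Assume Condition 1 and $H(\Gamma-1)\to\lambda<\infty$. Put $K=k\lambda$. Then*
$$\frac{V^\pm-V^0}{\sigma\sqrt H}\to\pm\Phi(K).$$
*Moreover, every sequence of admissible models satisfies*
$$\limsup_{H\to\infty}\mathbb P^\pi\big(M_H>x\sigma\sqrt H\big)\le u(1,x),$$
*and for one sequence these probabilities converge to $u(1,x)$ for all $x$.*

*Proof.* See Appendices B.1–B.4. ∎

Lemma 1 does not apply to randomized policies. The confounder cannot make every action less likely at once, and it cannot foresee the target policy's random choices. The following inequality takes its place.

**Lemma 3 (Reaction inequality).** *Fix an admissible model and an event $\mathcal E$ determined by $h_H$. There are functions $\bar\rho_t\in[0,1]$ and $e_t\ge0$ of $h_t$ such that $\bar\rho_0=\mathbb P^\pi(\mathcal E)$, $\bar\rho_H=\mathbf 1_{\mathcal E}$, and*
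$$\bar\rho_t\le\mathbb E^0[\bar\rho_{t+1}|h_t]+\varepsilon k(h_t)f(\bar\rho_t)+e_t,\qquad\sum_{t<H}\mathbb E^0e_t\le\varepsilon\Gamma^H\sqrt H.$$

*Proof.* Let $\rho(h,U)$ and $\rho(h,a,U)$ be the probabilities of $\mathcal E$, given $U$, when $\pi$ is followed from $h$ and from $(h,a)$. Put $\bar\rho_t=\int\rho(h_t,U)\,d\nu_{h_t}$. By (3), at $h=h_t$,
$$\bar\rho_t-\mathbb E^0[\bar\rho_{t+1}|h]=\int\sum_a\pi(a|h)\Big(1-\frac{q(a|h,U)}{p(a|h)}\Big)\rho(h,a,U)\,d\nu_h.$$
Replacing $\rho(h,a,U)$ by $\rho(h,U)$ changes this by at most
$$e_t=\varepsilon\int\sum_a\pi(a|h)\,|\rho(h,a,U)-\rho(h,U)|\,d\nu_h.$$

What remains is $\int\zeta\rho\,d\nu_h$, where $\zeta=\sum_a\pi(a|h)(1-q/p)$. We have $|\zeta|\le\varepsilon k(h)$ by (2) and (7), and $\int\zeta\,d\nu_h=0$ by (4). Therefore
$$\int\zeta\rho\,d\nu_h=-\int\zeta(1-\rho)\,d\nu_h\le\varepsilon k(h)\min(\bar\rho_t,1-\bar\rho_t).$$

Under $\mathbb P^\pi$ and given $U$, the process $\rho(h_t,U)$ is a martingale in $[0,1]$, with increments $\rho(h_t,a_t,U)-\rho(h_t,U)$. Their expected squares sum to at most one, so their expected absolute values sum to at most $\sqrt H$. Now apply (5). ∎

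**Example 1 (Markov observed law).** Suppose that $p$, $P$ and $\pi$ are fixed kernels that depend on the history only through the current observation. Let $Y=\sum_{t<H}r(s_t,a_t,s_{t+1})$, and let the nominal chain be irreducible and aperiodic. Its $n$-step value is $nv_0+b(s)$ up to an exponentially small error, where $v_0$ is the average reward and $b$ is the bias function. Let $\sigma^2$ be the stationary mean of $\mathrm{Var}(r(s,a,s')+b(s')\mid s,a)$, and let $k$ be the stationary mean of $k(s)$. If $\sigma>0$, the ergodic theorem gives Condition 1.

**Remark 1 (Comparison with memoryless confounding).** If the confounder is redrawn at each step, each target transition law has density in $[\Gamma^{-1},\Gamma]$ relative to $P$. By (6), the bias is then at most $\varepsilon BH$, which is bounded in the regime of Theorem 2. When $K>0$, ruling out memory thus understates the identified interval by a factor of order at least $\sqrt H$.

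**Remark 2 (Small $K$).** By (8), $\|u(t)-S_tu_0\|_{L^1}=O(K)$. Also $\|f(S_tu_0)\|_{L^1}=\sqrt t\,\mathbb E|N|$ for a standard normal $N$. Hence (9) gives $\Phi(K)=\tfrac23\mathbb E|N|\,K+O(K^2)$.

### 3.3 Fixed sensitivity parameter

Now fix $\Gamma>1$, a Markov observed law, and a deterministic stationary policy. Suppose $P(s,s')=P(s'|s,\pi(s))$ is irreducible, and let $Y=\sum_{t<H}r(s_t,s_{t+1})$. With $n$ steps remaining, (11) becomes
$$\bar F_0(s,x)=u_0(x),\qquad\bar F_{n+1}(s,x)=g_s\Big(\sum_{s'}P(s,s')\,\bar F_n(s',x-r(s,s'))\Big).\tag{12}$$

Let $\psi(\theta)$ be the logarithm of the spectral radius of the matrix $\big(\beta_sP(s,s')e^{\theta r(s,s')}\big)_{s,s'}$, and put
$$v=\inf_{\theta>0}\psi(\theta)/\theta.$$
Let $r^*$ be the largest mean reward of a cycle in the transition graph. It is the bound on the average reward implied by the support alone. The ratio $\psi(\theta)/\theta$ tends to infinity at zero and to $r^*$ at infinity. So $v\le r^*$, and the infimum is attained whenever $v<r^*$.

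**Theorem 4 (Sharp bound up to a constant).** *Assume $v<r^*$, let $\theta$ attain the infimum, and put*
$$m_H=Hv-\frac{3}{2\theta}\log H.$$
*Then $V^+=m_H+O(1)$. More precisely, there are $C,\kappa>0$ such that for all $H\ge1$, all $s$ and all $y\ge0$,*
$$\bar F_H(s,m_H+y)\le Ce^{-\kappa y},\qquad1-\bar F_H(s,m_H-y)\le Ce^{-\kappa y}.$$

*Proof.* See Appendix B.5. ∎

The sharp upper bound on every fixed quantile of the return is therefore also $m_H+O(1)$. In the extremal model, the return has bounded variance, although its nominal variance grows with $H$.

**Example 2 (Fair coins).** Suppose the logged actions and rewards are independent fair coins in $\{0,1\}$, and $\pi$ always takes action 1. Theorem 2 gives $V^+=\frac H2+\frac12\sqrt H\,\Phi(\lambda/2)+o(\sqrt H)$. For fixed $\Gamma\in(1,3)$, Theorem 4 applies with $v\in(\frac12,1)$ and $\theta$ determined by
$$v\log(2v)+(1-v)\log(2-2v)=\log\frac{1+\Gamma}2,\qquad\theta=\log\frac v{1-v}.$$
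At $\Gamma=1.1$ this gives $v\approx0.655$. The memoryless bound per step is $g(1/2)\approx0.523$.

## 4 Conclusion

We showed that sharp bounds under persistent confounding propagate as Fisher–KPP fronts. Under weak confounding, two scalars and one universal function describe the identified interval. Under fixed confounding, the front can be located up to a constant. The second result is limited to deterministic policies and Markov observed laws, and we have not determined the corresponding correction for randomized policies.

## Appendix A. Notations

| Notation | Meaning |
|---|---|
| $p,\ P$ | observed action and transition kernels |
| $q,\ \pi$ | hidden logging policy and target policy |
| $\mathbb P^0,\ \mathbb P^\pi$ | nominal law and true target law |
| $\nu_h$ | posterior of $U$ under logging |
| $M_t,\ k(h)$ | transition martingale and confounding rate |
| $u,\ \Phi$ | solution of (8) and its mean |
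| $\bar F$ | sharp tail bound for a deterministic policy |

## Appendix B. Omitted Proofs

In B.1–B.4 we divide time into $L$ blocks. Put $\eta=1/L$, $t_\ell=\lfloor\ell H/L\rfloor$ and $X_t=M_t/(\sigma\sqrt H)$. We let $H\to\infty$ first and $L\to\infty$ afterwards. Since $\Gamma^H$ is bounded, (5) gives
$$\mathbb E^\pi X_H^2\le\Gamma^H\,\mathbb E^0X_H^2=O(1),\tag{13}$$
uniformly over admissible models.

### B.1 Splitting the equation

**Lemma 5.** *Let $T:[0,1]\to[0,1]$ be $e^{K\eta}$-Lipschitz and satisfy $|T(y)-y-K\eta f(y)|\le C\eta^2f(y)$, with $C$ independent of $\eta$. Let $T$ act on functions pointwise. Then both $(S_\eta T)^Lu_0$ and $(TS_\eta)^Lu_0$ are within $O(\sqrt\eta)$ of $u(1)$ in $L^1$.*

*Proof.* A function $w$ of total variation at most one satisfies $\|S_\tau w-w\|_{L^1}\le\sqrt\tau$. This applies to $u(t)$ and to $f(u(t))$. By (8), $\|u(t+\tau)-u(t)\|_{L^1}=O(\sqrt\tau)$. Restarting (8) at time $t$ gives
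$$\|u(t+\eta)-S_\eta Tu(t)\|_{L^1}\le K\int_0^\eta\|f(u(t+\tau))-S_\tau f(u(t))\|_{L^1}\,d\tau+O(\eta^2)=O(\eta^{3/2}).$$
The map $S_\eta T$ is $e^{K\eta}$-Lipschitz for the $L^1$ distance. Summing the $L$ errors proves the first claim.

Since $Tu_0=u_0$, we have $(TS_\eta)^Lu_0=T(S_\eta T)^Lu_0$. The second claim follows from $\|Tu(1)-u(1)\|_{L^1}=O(\eta)$. ∎

We use two nondecreasing maps of this kind. The first is
$$\bar T(y)=\min\{e^{K\eta}y,\ 1-e^{-K\eta}(1-y)\}.$$
The second is $T_{K\eta}$, where $(T_\tau)_{\tau\in\mathbb R}$ is the flow of $\dot y=f(y)$. It satisfies the hypothesis because $f(T_\tau y)$ lies between $e^{-|\tau|}f(y)$ and $e^{|\tau|}f(y)$.

### B.2 Generating a block from a Brownian motion

We use the Skorokhod embedding (Kallenberg, 2002, Chapter 14). For a bounded centered variable $Z$ and a Brownian motion $W$, there is a randomized stopping time $\tau$ with $W(\tau)\sim Z$, $\mathbb E\tau=\mathbb EZ^2$ and $\mathbb E\tau^2\le4\mathbb EZ^4$.

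Let $W$ be independent of $h_{t_\ell}$. At each step of the block, given $(h_t,a_t)$, run $W$ from its current stopping time so as to embed the law of $\xi_t/(\sigma\sqrt H)$. Then draw $s_{t+1}$ from $P(\cdot|h_t,a_t)$, conditioned on the embedded value. By the strong Markov property, the transitions have exactly the kernel $P$ whenever the actions are chosen from the observed history alone.

Suppose $h_{t_\ell}\sim\mathbb P^0$ and the actions follow $\pi$. Given the past, step $t$ uses Brownian time with mean $\sigma_t^2/(\sigma^2H)$ and second moment $O(H^{-2})$. By Condition 1, the total time used tends to $\eta$ in probability. Continuity of $W$ gives
$$X_{t_{\ell+1}}-X_{t_\ell}=W(\eta)+o_P(1).\tag{14}$$

### B.3 Proof of Theorem 2: the upper bound

Fix $x$ and apply Lemma 3 to $\mathcal E=\{X_H>x\}$. Then $\sum_t\mathbb E^0e_t=O(H^{-1/2})$. Below, $o(1)$ denotes a term that tends to zero in $L^1(\mathbb P^0)$, uniformly over admissible models.

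The bounds $f(y)\le y$ and $f(y)\le1-y$ give
$$(1-\varepsilon k(h_t))\,\bar\rho_t\le\mathbb E^0[\bar\rho_{t+1}|h_t]+e_t,$$
$$(1+\varepsilon k(h_t))(1-\bar\rho_t)\ge\mathbb E^0[1-\bar\rho_{t+1}|h_t]-e_t.$$
Iterate each inequality over block $\ell$. The partial products of $(1\mp\varepsilon k(h_t))^{-1}$ are bounded. By Condition 1, the full products over the block converge in probability to $e^{\pm K\eta}$. Hence
$$\bar\rho_{t_\ell}\le\bar T\big(\mathbb E^0[\bar\rho_{t_{\ell+1}}|h_{t_\ell}]\big)+o(1).\tag{15}$$

For any monotone $w:\mathbb R\to[0,1]$, (14) gives
$$\mathbb E^0[w(x-X_{t_{\ell+1}})|h_{t_\ell}]=(S_\eta w)(x-X_{t_\ell})+o(1).\tag{16}$$
Indeed, $W(\eta)$ is independent of $h_{t_\ell}$ and has a bounded density. Perturbing it by at most $\delta$ therefore changes the conditional expectation by $O(\delta)$.

Put $w_j=(\bar TS_\eta)^ju_0$. We have $\bar\rho_H=w_0(x-X_H)$. Since $\bar T$ is monotone and Lipschitz, backward induction with (15) and (16) yields
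$$\bar\rho_{t_\ell}\le w_{L-\ell}(x-X_{t_\ell})+o(1).$$
Taking $\ell=0$ gives $\limsup_H\mathbb P^\pi(X_H>x)\le w_L(x)$.

By Lemma 5, $w_L\to u(1)$ in $L^1$. The convergence is also pointwise, since the functions are monotone and the limit is continuous. This proves the tail bound. Integrating over $x$, with domination from (13), gives $\limsup_H\mathbb E^\pi X_H\le\Phi(K)$. By (6), this is the required upper bound on $V^+$.

### B.4 Proof of Theorem 2: attainment

Write $T=T_{K\eta}$. Let $W^\circ$ be a Brownian motion and $R^\circ$ an independent uniform variable. Set $Q_L\equiv0$. Going backward, let $F_\ell$ and $Q_\ell$ be the distribution and quantile functions of
$$N_\ell=W^\circ(\eta)+Q_{\ell+1}(TR^\circ).$$
The Gaussian summand makes $F_\ell$ continuous and strictly increasing.

The symmetry $f(y)=f(1-y)$ gives $1-T^{-1}(y)=T(1-y)$. So composing a quantile function with $T$ applies $T$ to its survival function. Consequently, $N_0$ has survival function $(S_\eta T)^Lu_0$.

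**The model.** Start with a uniform rank $R_0$. Block $\ell$ receives a rank $R_\ell$ and proceeds as follows.

1. Draw $(W,R')$ from the law of $(W^\circ,R^\circ)$ given $F_\ell(N_\ell)=R_\ell$. Thus
$$Q_\ell(R_\ell)=W(\eta)+Q_{\ell+1}(TR').\tag{17}$$
2. Generate the transitions of the block from $W$ as in B.2.
3. Keep a running rank $R$, initially $R'$. Let $\Delta(h)$ attain the maximum in (7). Use the logging probabilities $p+\frac\varepsilon\Gamma\Delta(h_t)$ if $R\le\frac12$, and $p-\frac\varepsilon\Gamma\Delta(h_t)$ otherwise.
4. After each action, update the rank by (10), which here reads
$$R\leftarrow R+\gamma_tf(R),\qquad\gamma_t=\frac\varepsilon\Gamma\,\frac{\Delta_{a_t}(h_t)}{p(a_t|h_t)}.$$
The final rank of the block is $R_{\ell+1}$.

**Admissibility.** Constraint (1) follows from (2). Suppose that under logging, $R_\ell$ is uniform given $h_{t_\ell}$. Then, given $h_{t_\ell}$, $W$ is a Brownian motion and $R'$ is an independent uniform variable.

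The likelihood of any observed continuation within the block is a product of two factors. One depends only on $R'$. The other depends only on $W$ and the randomness used in B.2. The posterior therefore remains a product.

The second factor is the same as if the actions had been fixed in advance, so the transitions have kernel $P$. By (10), the running rank stays uniform given the history, so the actions have kernel $p$. In particular, $R_{\ell+1}$ is uniform given $h_{t_{\ell+1}}$. By induction, the model reproduces the observed law exactly.

**Behavior under the target policy.** Consider first the law $\Lambda_{t_\ell}\,d\mathbb P^\pi$. By (5), under this law $h_{t_\ell}\sim\mathbb P^0$, and $(W,R')$ is a copy of $(W^\circ,R^\circ)$ independent of $h_{t_\ell}$. Later actions follow $\pi$. So the observed block has its nominal law, and (14) holds.

We have $|\gamma_t|\le\varepsilon$, and the conditional mean of $\gamma_t$ is $\varepsilon k(h_t)/\Gamma$. Hence the sum of the $\gamma_t$ over the block tends to $K\eta$ in probability. Each rank update differs from $T_{\gamma_t}$ by $O(\varepsilon^2)$, and $T_{\gamma_t}$ is $e^\varepsilon$-Lipschitz. Therefore
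$$R_{\ell+1}=T_{\sum_t\gamma_t}(R')+O(H\varepsilon^2)=TR'+o_P(1).$$
Since $Q_{\ell+1}$ is continuous on $(0,1)$ and $R'$ is uniform, (14) and (17) give
$$Q_\ell(R_\ell)=X_{t_{\ell+1}}-X_{t_\ell}+Q_{\ell+1}(R_{\ell+1})+o_P(1).$$

This also holds under $\mathbb P^\pi$, because $\Lambda_{t_\ell}$ is bounded below. Summing over the blocks gives $X_H=Q_0(R_0)+o_P(1)$. The initial rank is uniform under $\mathbb P^\pi$ as well, so $X_H$ converges in law to $N_0$. By (13), the means converge too.

As $L\to\infty$, Lemma 5 shows that the survival function of $N_0$ tends to $u(1)$ in $L^1$. Hence $\mathbb EN_0\to\Phi(K)$. Letting $L$ grow slowly enough with $H$ completes the proof. ∎

### B.5 Proof of Theorem 4

Define the linear operator
$$\mathcal L\phi(s,x)=\beta_s\sum_{s'}P(s,s')\,\phi(s',x-r(s,s')).$$
The map in (12) is monotone and commutes with shifts of $x$. It is bounded above by $\mathcal L$, and it equals $\mathcal L$ on sufficiently small nonnegative functions. We construct upper and lower barriers for $\mathcal L$ located at $m_n$.

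**Step 1: tilting.** Let $\omega>0$ be the right Perron vector of the matrix defining $\psi(\theta)$. Since $\psi(\theta)=\theta v$,
$$\tilde P(s,s')=\beta_sP(s,s')\,e^{\theta(r(s,s')-v)}\,\omega(s')/\omega(s)$$
is an irreducible stochastic matrix. Differentiating the Perron root shows that its stationary mean reward is $\psi'(\theta)$. This equals $v$ by the optimality of $\theta$.

The Poisson equation therefore provides a function $\chi_1$ such that
$$d(s,s')=r(s,s')-v+\chi_1(s')-\chi_1(s)$$
has mean zero under each row of $\tilde P$. Put $\tilde\sigma^2(s)=\sum_{s'}\tilde P(s,s')d(s,s')^2$. Its stationary mean is positive. Otherwise $d$ would vanish on every edge, every cycle would have mean reward $v$, and $v$ would equal $r^*$.

The theorem is invariant under rescaling the rewards, so we may take this stationary mean to be one. A second Poisson equation then gives $\chi_2$ with $\chi_2-\tilde P\chi_2=(\tilde\sigma^2-1)/2$.

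**Step 2: the barriers.** Put $c=3/(2\theta)$, $G_1(z)=ze^{-z^2/2}$ and $G_2(z)=ze^{-z}$. For positive constants $A_1,A_2$ chosen below, define
$$Z^\pm(t,w)=t^{-1}G_1(z)\pm t^{-3/2}\big(A_2G_2(z)-A_1G_1(z)\big),\qquad z=\frac{w+c\log t}{\sqrt t},$$
$$\Psi_n^\pm(s,w)=Z^\pm(n,w)+\chi_2(s)\,\partial_w^2Z^\pm(n,w),$$
$$\phi_n^\pm(s,x)=\omega(s)\,e^{-\theta(x-nv)}\,\Psi_n^\pm\big(s,\ x-nv-\chi_1(s)\big).$$

Let $y_n(s,x)=x-m_n-\chi_1(s)$ be the position relative to the front. With $D=c+\max|d|$,
$$|y_{n+1}(s,x)-y_n(s',x-r(s,s'))|\le D.$$
Fix $C_1\ge1$ such that $y_{n+1}(s,x)>C_1n$ implies $\bar F_{n+1}(s,x)=0$ for all $n\ge1$. This is possible because the rewards are bounded. We claim that for suitable $A_1,A_2$ and all large $n$,
$$\pm\big(\phi_{n+1}^\pm-\mathcal L\phi_n^\pm\big)(s,x)\ge0\qquad\text{whenever }-1\le y_{n+1}(s,x)\le C_1n.\tag{18}$$

Set $w=x-(n+1)v-\chi_1(s)$. The difference in (18) is a positive multiple of
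$$\mathcal R^\pm=\Psi_{n+1}^\pm(s,w)-\sum_{s'}\tilde P(s,s')\,\Psi_n^\pm(s',w-d(s,s')).$$
Expand around $(n,w)$. The first-order spatial term vanishes by the choice of $\chi_1$. The coefficient of $\partial_w^2Z^\pm$ is $\chi_2-\tilde P\chi_2-\tilde\sigma^2/2=-1/2$. Thus
$$\mathcal R^\pm=\big(\partial_t-\tfrac12\partial_w^2\big)Z^\pm(n,w)+O\Big(\sup\big(|\partial_w^3Z^\pm|+|\partial_t\partial_w^2Z^\pm|+|\partial_t^2Z^\pm|\big)\Big),$$
where the supremum is over $[n,n+1]\times[w-D,w+D]$. In the range of (18), we have $-(1+c)n^{-1/2}\le z\le C_1\sqrt n$, and $z$ varies by $O(n^{-1/2})$ over this rectangle.

For any smooth $G$ and any exponent $j$,
$$\big(\partial_t-\tfrac12\partial_w^2\big)\big[t^{-j}G(z)\big]=t^{-j-1}\big[-jG-\tfrac z2G'-\tfrac12G''\big]+c\,t^{-j-3/2}G'.$$
The bracket on the right equals

- $0$ for $(j,G)=(1,G_1)$;
- $-G_1/2$ for $(j,G)=(\frac32,G_1)$;
- $\frac12(z^2-5z+2)e^{-z}$ for $(j,G)=(\frac32,G_2)$.

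Consequently,
$$n^{5/2}\mathcal R^\pm=\pm\Big[\frac{A_1}2G_1(z)+\frac{A_2}2(z^2-5z+2)e^{-z}\Big]+E_1+E_2.\tag{19}$$

The error $E_1$ comes from the term $t^{-1}G_1$. It satisfies $|E_1|\le C_0e^{-z}$, with $C_0$ independent of $A_1$ and $A_2$. The error $E_2$ comes from the other terms. Using $z\le C_1\sqrt n$, it satisfies
$$|E_2|=O\Big(\big(n^{-1/2}(1+|z|)+n^{-1}(1+|z|^3)\big)e^{-z}\Big)=O\big(n^{-1/2}(1+z^2)e^{-z}\big),$$
with constants that may depend on $A_1$ and $A_2$.

Outside $[\frac14,10]$, we have $\frac12(z^2-5z+2)\ge\frac14(1+z^2)$. Take $A_2=4(C_0+2)$. Then take $A_1$ so large that the bracket in (19) is at least $(C_0+2)(1+z^2)e^{-z}$ on $[\frac14,10]$, and hence for all $z\ge0$. For negative $z$ in our range, the term $A_1G_1(z)$ is $O(n^{-1/2})$. The bracket therefore dominates both errors for large $n$, which proves (18).

**Step 3: size of the barriers.** With $y=y_n(s,x)$ and $z=y/\sqrt n$,
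$$\phi_n^\pm=\omega(s)\,e^{-\theta\chi_1(s)}\,e^{-\theta y}\,n^{3/2}\Psi_n^\pm.$$
The definitions give
$$n^{3/2}\Psi_n^\pm=y+o(1)\qquad\text{uniformly for bounded }y,\tag{20}$$
$$n^{3/2}\Psi_n^\pm=(\sqrt n\mp A_1)\,G_1(z)\pm\big(A_2+O(n^{-1/2})\big)G_2(z)\qquad\text{uniformly for }y\ge1.\tag{21}$$
For (21), we used $|G_1''|=O(G_2)$ and $|G_2''|\le(1+2\sqrt n)G_2$ when $z\ge n^{-1/2}$.

Fix $n_0$ so large that for all $n\ge n_0$, (18) holds together with the following consequences of (20) and (21).

- **(a)** $\phi_n^+>0$ for $y\ge1$.
- **(b)** Both $\phi_n^\pm$ exceed a fixed positive constant for $1\le y\le1+D$.
- **(c)** $\phi_n^-<0$ for $-1-D\le y\le-1$.
- **(d)** $\phi_n^-<0$ for $y>C_1(n-1)$. Indeed, by (21), positivity requires $z=O(\sqrt{\log n})$.
- **(e)** $|\phi_n^\pm|\le C(2+y)e^{-\theta y}$ for $y\ge-1$.

**Step 4: the right tail.** By (b), choose $C_2$ with $C_2\phi_n^+\ge1$ for $1\le y\le1+D$. Choose $x_0\ge0$ such that $\bar F_{n_0}(s,x+x_0)=0$ whenever $y_{n_0}(s,x)\ge1$. We show by induction on $n\ge n_0$ that
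$$\bar F_n(s,x+x_0)\le C_2\,\phi_n^+(s,x)\qquad\text{whenever }y_n(s,x)\ge1.$$

The case $n=n_0$ follows from (a). At time $n+1$ there are three ranges.

- If $y_{n+1}\le1+D$, the right side is at least one.
- If $y_{n+1}>C_1n$, the left side is zero.
- In between, every point used by (12) has $y_n\ge1$. The induction hypothesis and (18) bound the left side by $C_2\mathcal L\phi_n^+\le C_2\phi_{n+1}^+$.

Together with (e), this proves the exponential bound on the right tail.

**Step 5: mass at the front.** Put $\underline\phi_n=\max(\phi_n^-,0)\,\mathbf 1\{y_n\ge-1\}$. By (c), $\underline\phi_n\ge\phi_n^-$ for $y_n\ge-1-D$. Wherever $\underline\phi_{n+1}>0$, (d) places us in the range of (18). Hence $\underline\phi_{n+1}\le\mathcal L\underline\phi_n$ everywhere.

By (e), the functions $\underline\phi_n$ are uniformly bounded. Choose $c_1>0$ so small that $c_1\underline\phi_n\le\min_s(1-\alpha_s)/(\beta_s-\alpha_s)$ for all $n\ge n_0$. On such functions, the map in (12) equals $\mathcal L$.

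Since $\underline\phi_{n_0}$ has bounded support, there is $x_1$ such that $\bar F_{n_0}(s,x-x_1)=1$ on that support. Monotonicity gives $\bar F_n(s,x-x_1)\ge c_1\underline\phi_n(s,x)$ for all $n\ge n_0$. By (b), there are $c_2>0$ and $x_2$ such that
$$\bar F_n(s,m_n-x_2)\ge c_2\qquad\text{for all }s\text{ and all }n\ge n_0.\tag{22}$$

**Step 6: the left tail.** Let $g=\min_sg_s$. Since every $\beta_s>1$ and every $\alpha_s<1$, the iterates $g^j(c_2)$ tend to one geometrically. Apply (22) at time $n-j$, and then apply (12) $j$ times. For $0\le j\le n-n_0$, this gives
$$\bar F_n\big(s,\ m_{n-j}-x_2-j\|r\|_\infty\big)\ge g^j(c_2).$$

We have $|m_n-m_{n-j}|=O(j)$. Also, $\bar F_n(s,m_n-y)=1$ once $y$ exceeds a constant multiple of $n$. For smaller $y$, take $j$ to be a sufficiently small constant multiple of $y$, rounded down. This gives the exponential bound on the left tail. Bounded $n$ and bounded $y$ are absorbed into the constant $C$.

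Finally, Lemma 1 gives
$$V^+-m_H=\int_0^\infty\bar F_H(s_0,m_H+y)\,dy-\int_0^\infty\big(1-\bar F_H(s_0,m_H-y)\big)\,dy=O(1).\qquad∎$$
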